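\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\esssup}{ess\,sup}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

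\begin{document}

\title{Optimality of Stop-Loss Contracts in Distributionally Robust Reinsurance: A Dichotomy for Convex Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when Arrow's theorem on the optimality of stop-loss contracts remains valid in distributionally robust optimal reinsurance (DROR). We prove a dichotomy for law-invariant convex risk measures that satisfy a mild continuity condition. If the risk measure is concave under mixtures of distributions, then a stop-loss contract is optimal for every convex uncertainty set and every safety loading. Otherwise, there is an interval of loadings on which no fixed number of reinsurance layers suffices, even for convex hulls of finitely many discrete distributions. We then show that a robust optimized certainty equivalent (ROCE) belongs to the first case only if it is a single optimized certainty equivalent. For expectiles, we show that every contract with a positive deductible is the unique optimum for some moment uncertainty set. We also solve the expectile problem over a type-1 Wasserstein ball in closed form. Its solution combines a deductible with coinsurance and can be strictly better than all stop-loss contracts.

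\medskip
\noindent \emph{MSC2000 subject classification}: 62P05, 91B30
\end{abstract}

\noindent\rule{\textwidth}{0.5pt}

\section{Introduction}

The theory of optimal reinsurance begins with the theorems of \citet{B60} and \citet{A63}: when the premium is proportional to the expected indemnity, a risk-averse insurer should buy a stop-loss contract. For a ground-up loss $X\ge 0$ with distribution $F$, a risk measure $\rho$ and a safety loading $\theta\in\R_+$, the insurer minimizes
$$
J(I,F):=\rho^F\big(X-I(X)\big)+(1+\theta)\,\E^F[I(X)]
$$
over the set of contracts
$$
\cI=\{I:\R_+\to\R_+ :\ I(0)=0,\ \ 0\le I(y)-I(x)\le y-x \ \text{ for } x\le y\}.
$$
The superscript $F$ means that $X$ has distribution $F$. The stop-loss contracts are $I_d(x)=(x-d)_+$ for $d\in[0,\infty]$, where $d=\infty$ stands for no reinsurance. They are optimal for every preference that respects the convex order \citep{GS96}, so contract design reduces to the choice of one number.

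When $F$ is only known to belong to an uncertainty set $\cP$, the insurer faces the distributionally robust optimal reinsurance (DROR) problem
\begin{equation}\label{eq:main}
\inf_{I\in\cI}\ \sup_{F\in\cP}J(I,F).
\end{equation}
This problem has been studied with $\cI$ replaced by the stop-loss contracts. \citet{LM22} treat Value-at-Risk and Conditional Value-at-Risk (CVaR), \citet{XLMZ23} treat expectiles, and \citet{CLY24} treat distortion risk measures. Recently, \citet{XHM26} added preference ambiguity to the model. They take the worst case of the \emph{optimized certainty equivalent} (OCE) of \citet{BT86} over a set of loss functions, and call the result a \emph{robust optimized certainty equivalent} (ROCE). They obtain finite-dimensional programs for the best deductible under mean-variance and Wasserstein uncertainty.

These works leave open whether the best stop-loss contract solves \eqref{eq:main}. The classical proof does not apply. It replaces a contract by the stop-loss contract with the same premium, and the deductible of the latter depends on $F$.

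Our main contribution is to identify the risk measures for which the restriction to stop-loss contracts is always justified, and to show what happens for the others. We work with law-invariant convex risk measures under a continuity condition that holds whenever $\rho$ is finite on some $L^p$ with $p<\infty$.
\begin{itemize}
\item[(i)] If $F\mapsto\rho^F(X)$ is concave, then a stop-loss contract solves \eqref{eq:main} for every convex $\cP$ and every $\theta$. If it is not concave, then for every $N$ there is a convex $\cP$ for which all contracts with at most $N$ layers are strictly suboptimal (Theorem \ref{thm:dich}).
\item[(ii)] An ROCE is concave in $F$ if and only if it is a single OCE (Theorem \ref{thm:roce}). Within this class, Arrow's theorem therefore survives preference ambiguity alone and distributional ambiguity alone. It fails for their combination unless the preference ambiguity is redundant.
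\item[(iii)] For an expectile, every contract with a positive deductible is the unique solution of \eqref{eq:main} for some set defined by two moment inequalities (Theorem \ref{thm:any}). Over a type-1 Wasserstein ball, which is one of the models of \citet{XHM26}, the solution is an explicit contract with coinsurance (Theorem \ref{thm:wass}).
\end{itemize}

General indemnities under ambiguity have been studied for particular preferences; see \citet{G14} for smooth ambiguity aversion, \citet{ABCHK17} for finitely many models, and \citet{BBG23} for maxmin expected utility. \citet{BJ24} and \citet{JZZ26} solve robust problems for concave distortions by a minimax argument, and the positive half of (i) follows the same idea. These two papers compute the premium under a fixed pricing measure, so the parties effectively hold different beliefs. Heterogeneous beliefs can by themselves produce several layers; see, for example, \citet{HLW26}. In \eqref{eq:main}, the retained risk and the premium are evaluated under the same $F$. Concavity in $F$ was studied by \citet{AS13}, and \citet{BLV26} recently axiomatized the OCE through its behavior under mixtures. To our knowledge, the negative half of (i) and the results in (ii) and (iii) are new.

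The paper proceeds as follows. Section \ref{sec:2} introduces the risk measures. Section \ref{sec:3} presents the dichotomy and applies it to the ROCE. Section \ref{sec:4} treats expectiles, and Section \ref{sec:5} gives a numerical example. The proofs are collected in the Appendix.

\section{Mixture Concave Risk Measures}\label{sec:2}

Let $(\Omega,\mathcal F,\p)$ be a standard atomless probability space. A \emph{law-invariant convex risk measure} is a monotone, translation-invariant and convex map $\rho:L^\infty\to\R$ that depends only on the distribution of its argument. We also write $\rho(F)$ for $\rho^F(X)$. Adding a constant to $\rho$ does not change the solutions of \eqref{eq:main}, so we assume $\rho(0)=0$. Throughout, $k:=1+\theta$. For distributions $F_0$ and $F_1$, we write $F_\lambda=(1-\lambda)F_0+\lambda F_1$, and similarly for other letters.

\begin{definition}
A \emph{regular risk measure} is a law-invariant convex risk measure $\rho$ such that, for every $K>0$, $\rho(K\id_A)\to0$ as $\p(A)\to0$. A law-invariant risk measure is \emph{mixture concave} if $\rho(F_\lambda)\ge(1-\lambda)\rho(F_0)+\lambda\rho(F_1)$ for all compactly supported $F_0,F_1$ and all $\lambda\in[0,1]$.
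\end{definition}

Regularity is a form of the Lebesgue property. A convex risk measure that is finite on $L^p$ with $p<\infty$ is norm continuous there, so it satisfies this condition.

Let $\cG$ be the set of increasing concave functions $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For $Y\ge0$, put $\rho_g(Y)=\int_0^\infty g(\p(Y>x))\dd x$. By \citet{JST06} and Sections 4.5--4.6 of \citet{FS16}, every law-invariant convex risk measure satisfies
\begin{equation}\label{eq:rep}
\rho(Y)=\sup_{g\in\cG}\{\rho_g(Y)-\alpha(g)\},\qquad
\alpha(g):=\sup\{\rho_g(V)-\rho(V):\ V\ge0\text{ simple}\},
\end{equation}
for bounded $Y\ge0$. We use \eqref{eq:rep} to define $\rho(Y)\in[0,\infty]$ for every integrable $Y\ge0$. This extension satisfies $\rho(Y)=\sup_n\rho(Y\wedge n)$. It is convex and consistent with the increasing convex order, because each $\rho_g$ is.

If $F$ has survival function $S$, a change of variables as in \citet{A15} gives
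\begin{equation}\label{eq:J}
J(I,F)=\sup_{g\in\cG}\left\{\int_0^\infty\Big[g(S(x))\big(1-I'(x)\big)+kS(x)I'(x)\Big]\dd x-\alpha(g)\right\},\qquad I\in\cI.
\end{equation}
We will use the following elementary properties.

\begin{proposition}\label{prop:basic}
Let $\rho$ be a regular risk measure. For a simple $Y\ge0$, let $\cG(Y)$ be the set of maximizers in \eqref{eq:rep}.
\begin{itemize}
\item[(i)] $\rho$ is weakly continuous on the distributions supported in any fixed compact interval.
\item[(ii)] $\cG(Y)$ is nonempty and compact under pointwise convergence. If $q(g)=\sum_{j=1}^nc_jg(u_j)$ with $c_j\in\R$ and $u_j\in[0,1]$, then, as $\eta\downarrow0$,
$$
\max_{g\in\cG}\{\rho_g(Y)-\alpha(g)+\eta q(g)\}=\rho(Y)+\eta\max_{g\in\cG(Y)}q(g)+o(\eta).
$$
\item[(iii)] The function $u\mapsto\max_{g\in\cG(Y)}g(u)$ is continuous on $[0,1]$.
\end{itemize}
\end{proposition}

\begin{definition}
A \emph{loss function} is an increasing convex function $\ell:\R\to\R$ that has $1$ as a subgradient at some point. Its OCE is
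$$
O_\ell(Y)=\inf_{t\in\R}\{t+\E[\ell(Y-t)]\}.
$$
A real-valued functional of the form $\rho=\sup_{\ell\in\Gamma}O_\ell$, where $\Gamma$ is a set of loss functions, is called an ROCE.
\end{definition}

\citet{XHM26} require $1$ to be an interior point of the range of slopes of $\ell$. Our definition contains theirs and also admits the mean.

\begin{example}\label{ex:1}
\begin{itemize}
\item[(i)] (OCE) An OCE is an infimum of functions that are affine in the distribution, so it is mixture concave. It is regular because $\ell$ is locally bounded. This covers $\CVaR_\xi$ for $\xi<1$, mean-CVaR, monotone mean-variance and the entropic risk measure.
\item[(ii)] (Distortion risk measures) For continuous $g\in\cG$, the distortion risk measure $\rho_g$ is regular and mixture concave.
\item[(iii)] (Two loss functions) For $\xi\in(0,1)$, the ROCE $\rho(Y)=\max\{\E[Y],\CVaR_\xi(Y)-1\}$ is regular. If $\p(A)=u\ge1-\xi$, then $\rho(K\id_A)=\max\{Ku,K-1\}$. For $K>1/\xi$, this is not concave in $u$.
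\item[(iv)] (Expectile) For $\beta\in(1/2,1)$, let $\nu=\beta/(1-\beta)$ and $\ell_\nu(y)=\nu y_+-(-y)_+$. The expectile $e_\beta(Y)$ is the unique root $e$ of $\E[\ell_\nu(Y-e)]=0$. It is finite on $L^1$ and is an ROCE; see \citet{BKMG14} and Example 1 of \citet{XHM26}.
\end{itemize}
\end{example}

\section{General uncertainty sets}\label{sec:3}

An \emph{uncertainty set} is a nonempty set of distributions on $\R_+$ with finite means that is convex under mixtures. Mean-variance sets and Wasserstein balls are examples. We call it a \emph{polytope} if it is the convex hull of finitely many finitely supported distributions.

Reinsurance programs are commonly assembled from layers. Let $\cI_N$ be the set of contracts with at most $N$ layers, that is, those $I\in\cI$ for which $I'$ is the indicator of a union of at most $N$ intervals. The stop-loss and limited stop-loss contracts belong to $\cI_1$.

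\subsection{Characterization}\label{sec:31}

The main result of the paper is the following dichotomy.

\begin{theorem}\label{thm:dich}
Let $\rho$ be a regular risk measure.
\begin{itemize}
\item[(a)] If $\rho$ is mixture concave, then for every $\theta\in\R_+$ and every uncertainty set $\cP$ there is $d^*\in[0,\infty]$ such that
$$
\sup_{F\in\cP}J(I_{d^*},F)=\inf_{I\in\cI}\,\sup_{F\in\cP}J(I,F)=\sup_{F\in\cP}\,\inf_{I\in\cI}J(I,F).
$$
\item[(b)] If $\rho$ is not mixture concave, then there is a nonempty open interval $\Theta\subseteq(0,\infty)$ such that, for every $\theta\in\Theta$ and every $N\in\N$, some polytope $\cP$ satisfies
\begin{equation}\label{eq:gap}
\inf_{I\in\cI}\,\sup_{F\in\cP}J(I,F)<\inf_{I\in\cI_N}\,\sup_{F\in\cP}J(I,F).
\end{equation}
\end{itemize}
In particular, a stop-loss contract solves \eqref{eq:main} for all loadings and all uncertainty sets if and only if $\rho$ is mixture concave.
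\end{theorem}

Part (a) combines the classical convex order argument with a one-dimensional minimax argument in the spirit of \citet{S58}. The difficulty lies in part (b), where an arbitrary failure of concavity must be turned into a reinsurance problem without any smoothness assumption on $\rho$. The following notion provides the link.

\begin{definition}\label{def:conflict}
Let $G_0$ and $G_1$ be finitely supported distributions on $\R_+$. Let $d>0$ be an atom of neither, with $s_i:=1-G_i(d)>0$ for $i=0,1$. The triple $(G_0,G_1,d)$ is a \emph{conflict} if
\begin{itemize}
\item[(C1)] $\rho^{G_\lambda}(X\wedge d)<(1-\lambda)\rho^{G_0}(X\wedge d)+\lambda\rho^{G_1}(X\wedge d)$ for all $\lambda\in(0,1)$;
\item[(C2)] for $i=0,1$, the map $y\mapsto\rho^{G_i}(X\wedge y)$ has a derivative $z_is_i$ at $y=d$, and $z_0<z_1$.
\end{itemize}
\end{definition}

Under $G_i$, raising the deductible adds risk at rate $z_is_i$ and saves premium at rate $ks_i$. If $z_0<k<z_1$, the two models therefore push the deductible in opposite directions. Condition (C1) makes every proper mixture of them less risky than their average. Theorem \ref{thm:dich}(b) follows from the next two propositions, with $\Theta=(z_0-1,z_1-1)$.

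\begin{proposition}\label{prop:conflict}
Every regular risk measure that is not mixture concave admits a conflict.
\end{proposition}

\begin{proposition}\label{prop:layers}
Suppose that a regular risk measure admits a conflict. Then $z_0\ge1$, and for every $k\in(z_0,z_1)$ and every $N\in\N$ there is a polytope satisfying \eqref{eq:gap}.
\end{proposition}

\begin{remark}
Regularity cannot be removed from part (b). Take $\rho(Y)=\max\{\E[Y],\esssup Y-1\}$, which is not mixture concave by the computation in Example \ref{ex:1}(iii). Given $I\in\cI$, let $m=\sup_{F\in\cP}\esssup^F(X-I(X))$. A mixture has the larger of the essential suprema of its two components, so convexity of $\cP$ gives
$$
\sup_{F\in\cP}J(I,F)=\max\Big\{\sup_{F\in\cP}\E^F[X+\theta I(X)],\ \ m-1+k\sup_{F\in\cP}\E^F[I(X)]\Big\}.
$$
Under every $F\in\cP$ we have $I_m(X)\le I(X)$ almost surely. Thus $I_m$ is at least as good as $I$.
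\end{remark}

\subsection{Robust optimized certainty equivalents}\label{sec:32}

Mixture concavity is preserved by averaging, and an average of OCEs need not be an OCE \citep{BLV26}. Taking suprema, in contrast, produces no new mixture concave risk measure.

\begin{theorem}\label{thm:roce}
A regular ROCE $\rho$ is mixture concave if and only if $\rho=O_\ell$ on $L^\infty$ for a single loss function $\ell$.
\end{theorem}

Combining Theorems \ref{thm:dich} and \ref{thm:roce}, we obtain the following corollary.

\begin{corollary}\label{cor:roce}
For a regular ROCE $\rho$, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every loading and every uncertainty set, a stop-loss contract solves \eqref{eq:main}.
\item[(ii)] For every loading there is $N$ such that, for every polytope, a contract in $\cI_N$ solves \eqref{eq:main}.
\item[(iii)] $\rho$ is an OCE.
\end{itemize}
\end{corollary}

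These statements concern all uncertainty sets at once. When $\rho$ is not an OCE, a stop-loss contract may still be optimal for a particular set.

\subsection{Examples}

By Theorem \ref{thm:dich}(a), the restriction to stop-loss contracts costs nothing in the CVaR model of \citet{LM22}. The same holds in the mean-CVaR, monotone HARA and entropic models of \citet{XHM26}, for both of their uncertainty sets. The minimax identity also gives the optimal value.

\begin{example}
Let $\rho=\rho_g$ with $g\in\cG$ continuous, and put $\tilde g(u)=\min\{g(u),ku\}$. Minimizing pointwise over $I'$ gives $\inf_{I\in\cI}J(I,F)=\rho_{\tilde g}(F)$. Hence the value of \eqref{eq:main} is $\sup_{F\in\cP}\rho_{\tilde g}(F)$. We have $\rho_{\tilde g}(F)=\int_0^1F^{-1}(1-u)\tilde g'(u)\dd u$. For the type-$p$ Wasserstein ball with center $F_0$ and radius $\varepsilon$, H\"older's inequality and its sharpness then give the value
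$$
\rho_{\tilde g}(F_0)+\varepsilon\|\tilde g'\|_q,\qquad 1/p+1/q=1.
$$
\end{example}

\section{Expectiles}\label{sec:4}

In this section, $\rho=e_\beta$ and $1<k<\nu$. If $k\ge\nu$, buying no reinsurance is optimal under every distribution. When $F$ is known, a stop-loss contract is optimal; see \citet{CW16} and \citet{HLW26}. The threshold in Theorem 2.1 of the latter paper is a quantile at level $1-p^*$, where
$$
p^*:=\frac{\nu-k}{k(\nu-1)}\in(0,1).
$$
The same level appears below.

\subsection{Moment uncertainty sets}\label{sec:41}

For expectiles, part (b) of Theorem \ref{thm:dich} has a stronger counterpart: robust optimality places no restriction on the shape of the contract above its deductible.

\begin{theorem}\label{thm:any}
Let $\rho=e_\beta$ and $1<k<\nu$, and let $I\in\cI$ vanish on $[0,a]$ for some $a>0$. Then there is $\pi\ge0$ such that $I$ is the unique solution of \eqref{eq:main} for the uncertainty set
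$$
\cP=\left\{F:\ \E^F\big[\ell_\nu(X-I(X)-a)\big]\le0,\ \ \E^F[I(X)]\le\pi\right\},
$$
where $F$ ranges over the distributions on $\R_+$ with finite mean.
\end{theorem}

\subsection{Wasserstein uncertainty set}\label{sec:42}

The uncertainty sets in Theorems \ref{thm:dich}(b) and \ref{thm:any} are constructed for the purpose. We now show that stop-loss contracts also fail in a standard data-driven model. For a distribution $F_0$ on $\R_+$ with finite mean and $\varepsilon>0$, the type-1 Wasserstein ball is
$$
\mathcal B_\varepsilon(F_0)=\left\{F\text{ on }\R_+:\ \int_0^\infty|F(x)-F_0(x)|\dd x\le\varepsilon\right\}.
$$

\begin{theorem}\label{thm:wass}
Let $\rho=e_\beta$, $1<k<\nu$ and $\cP=\mathcal B_\varepsilon(F_0)$. For $X_0\sim F_0$, choose $t$ such that
\begin{equation}\label{eq:quantile}
\p(X_0>t)\le p^*\le\p(X_0\ge t),
\end{equation}
and put
$$
\mu_+=\E[(X_0-t)_+],\qquad \mu_-=\E[(t-X_0)_+],\qquad c=\min\left\{1,\frac{\mu_-}{\nu(\mu_++\varepsilon)}\right\}.
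$$
\begin{itemize}
\item[(a)] The contract $I^*(x)=(1-c)(x-t)_+$ solves \eqref{eq:main}. If $c<1$, the optimal value is $t+k(\mu_++\varepsilon-\mu_-/\nu)$.
\item[(b)] If $0<c<1$ and both inequalities in \eqref{eq:quantile} are strict, then $I^*$ is the unique solution, and
$$
\sup_{F\in\cP}J(I^*,F)<\inf_{d\in[0,\infty]}\,\sup_{F\in\cP}J(I_d,F).
$$
\end{itemize}
\end{theorem}

For an empirical distribution of $n$ observations, the inequalities in \eqref{eq:quantile} are strict whenever $np^*$ is not an integer, and $c>0$ whenever $t$ exceeds the smallest observation. The deductible $t$ does not depend on the radius. A larger radius changes only the ceded share $1-c$, which increases to $1$.

\section{Numerical example}\label{sec:5}

We illustrate Theorem \ref{thm:wass} in a case where all values can be computed exactly. Let $F_0$ put mass $1/2$ at each of $0$ and $10$, and take $\beta=0.8$ and $\theta=1$. Then $\nu=4$, $p^*=1/3$, $t=10$, $\mu_+=0$ and $\mu_-=5$. For $\varepsilon\le5/4$, buying no reinsurance is optimal. For $\varepsilon>5/4$, the insurer cedes the share $1-5/(4\varepsilon)$ of the loss above $10$, and the optimal value is $7.5+2\varepsilon$.

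We next find the best stop-loss contract. Spending the whole radius on a vanishing mass sent to infinity shows that every finite deductible has worst-case risk at least $8+2\varepsilon$. The deductible $d=10$ attains this bound. Indeed, if $\E[X\wedge10]\le5+b$ with $b\ge0$, comparison in convex order with a distribution on $\{0,10\}$ gives $e_\beta(X\wedge10)\le8+0.64b$, while spending $b$ of the radius below $10$ leaves a premium of at most $2(\varepsilon-b)$. For $d=\infty$, the worst-case risk is the root $y$ of $\E[\ell_4(X_0-y)]+4\varepsilon=0$, which is $\max\{8+1.6\varepsilon,\,5+4\varepsilon\}$. Table \ref{tab:1} compares the two designs.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Radius $\varepsilon$ & $1$ & $1.5$ & $2$ & $5$\\
\midrule
Optimal ceded share above $10$ & $0$ & $1/6$ & $3/8$ & $3/4$\\
Worst-case risk of the optimal contract & $9.6$ & $10.5$ & $11.5$ & $17.5$\\
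Worst-case risk of the best stop-loss contract & $9.6$ & $11$ & $12$ & $18$\\
\bottomrule
\end{tabular}
\caption{The optimal contract and the best stop-loss contract for different radii.}
\label{tab:1}
\end{table}

\appendix
\section*{Appendix}

\subsection*{EC.1 Proofs for Section \ref{sec:2}}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(i) By the quantile coupling, it suffices to consider $Y_n\to Y$ almost surely with $|Y_n|,|Y|\le m$. For $\tau\in(0,1)$, write $Y_n=(1-\tau)Y+\tau(Y+(Y_n-Y)/\tau)$ and let $A_n=\{|Y_n-Y|>\tau\}$. Convexity and monotonicity give
$$
\rho(Y_n)-\rho(Y)\le\tau\left(2m+1+\rho\big((2m/\tau)\id_{A_n}\big)\right).
$$
The same bound holds with $Y_n$ and $Y$ interchanged. Let $n\to\infty$ and then $\tau\downarrow0$.

(ii) The set $\cG$ is compact under pointwise convergence. For simple $V$, the map $g\mapsto\rho_g(V)$ is continuous. Hence $\alpha$ is lower semicontinuous and $\Phi(g):=\rho_g(Y)-\alpha(g)$ is upper semicontinuous, which proves the first claim. In the expansion, the inequality ``$\ge$'' is clear. If $g_\eta$ maximizes $\Phi+\eta q$, then the maximum is at most $\rho(Y)+\eta q(g_\eta)$, and $\Phi(g_\eta)\to\rho(Y)$. Every cluster point of $g_\eta$ thus lies in $\cG(Y)$, so $\limsup_{\eta\downarrow0}q(g_\eta)\le\max_{\cG(Y)}q$.

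(iii) Call the function $\bar g$. It is increasing and $\bar g(u)/u$ is decreasing, so it is continuous on $(0,1]$. For $g\in\cG(Y)$, we have $\alpha(g)=\rho_g(Y)-\rho(Y)\le\|Y\|_\infty$. If $\p(A)=u$, then \eqref{eq:rep} gives $K\bar g(u)\le\rho(K\id_A)+\|Y\|_\infty$. Letting $u\downarrow0$ and then $K\to\infty$ shows that $\bar g(0+)=0$.
\end{proof}

\subsection*{EC.2 Proofs for Section \ref{sec:3}}
\subsection*{EC.2.1 Proofs for Section \ref{sec:31}}

\begin{proof}[Proof of Theorem \ref{thm:dich}(a)]
Write $f(d,F)=J(I_d,F)$. We first recall the classical argument. Given $I\in\cI$ and $F$, choose $d\in[0,\infty]$ with $\E^F[I_d(X)]=\E^F[I(X)]$. For $y<d$, we have $(y-X\wedge d)_+\le(y-X+I(X))_+$, and for $y\ge d$, we have $(X\wedge d-y)_+=0$. Since the means agree, $X\wedge d$ is smaller than $X-I(X)$ in convex order. Hence $f(d,F)\le J(I,F)$.

If $d_1<d<d_2$, choose $\tau\in[0,1]$ such that $I=(1-\tau)I_{d_1}+\tau I_{d_2}$ has the same expected indemnity as $I_d$. By convexity of $\rho$,
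$$
f(d,F)\le J(I,F)\le\max\{f(d_1,F),f(d_2,F)\}.
$$
Thus $f(\cdot,F)$ is quasi-convex. For $F_0,F_1\in\cP$, the map $(d,\lambda)\mapsto f(d,F_\lambda)$ is lower semicontinuous on $[0,\infty]\times[0,1]$. Indeed, it is the supremum over $n$ of $\rho^{F_\lambda}(X\wedge d\wedge n)+k\E^{F_\lambda}[I_d(X)]$, which is continuous by Proposition \ref{prop:basic}(i).

Let $v=\sup_{F\in\cP}\inf_{I\in\cI}J(I,F)$. It suffices to find $d^*$ with $f(d^*,F)\le v$ for all $F\in\cP$, and we may assume $v<\infty$. By the above, each set $D(F)=\{d:f(d,F)\le v\}$, $F\in\cP$, is a nonempty compact interval of $[0,\infty]$. These intervals have a common point if any two of them intersect.

Suppose that $D(F_0)$ and $D(F_1)$ are disjoint, and take a finite $d$ strictly between them. Mixture concavity gives $f(d,F_\lambda)>v$ for all $\lambda$, so each $D(F_\lambda)$ lies on one side of $d$. Consider the set of $\lambda$ for which $D(F_\lambda)$ meets $[0,d]$ and the set for which it meets $[d,\infty]$. They are nonempty, disjoint and cover $[0,1]$. They are closed by lower semicontinuity and compactness. This contradicts the connectedness of $[0,1]$.
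\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conflict}]
Assume that there is no conflict. We show that $\lambda\mapsto\rho(G_\lambda)$ is concave for all compactly supported $G_0,G_1$. By translation invariance and Proposition \ref{prop:basic}(i), we may assume that $G_0$ and $G_1$ have the same finite support $0\le x_1<\dots<x_n$. Define
$$
h(\lambda,d)=\rho^{G_\lambda}(X\wedge d),\qquad(\lambda,d)\in[0,1]\times[x_1,x_n].
$$
Let $\hat h(\cdot,d)$ be the least concave majorant of $h(\cdot,d)$, that is,
$$
\hat h(\lambda,d)=\max\big\{(1-\tau)h(a,d)+\tau h(b,d):\ a,b,\tau\in[0,1],\ (1-\tau)a+\tau b=\lambda\big\}.
$$
Put $\Delta=\hat h-h\ge0$. Then $\Delta(\cdot,x_1)=0$, and we must show that $\Delta(\cdot,x_n)=0$. We do so by proving that $\Delta$ does not depend on $d$.

\emph{Step 1: Regularity of $h$.} Both $h$ and $\hat h$ are $1$-Lipschitz in $d$. On each interval $[x_{j-1},x_j]$, the variable $X\wedge d$ is affine in $d$, so $h(\lambda,\cdot)$ is convex there.

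Next, $h$ is Lipschitz in $\lambda$. Let $Y$ and $Y'$ be distributed as $X\wedge d$ under $G_\lambda$ and $G_{\lambda'}$, and let $\underline s>0$ be the smaller of the masses of $G_0$ and $G_1$ at $x_n$. For $y\le d$ and $b\ge0$,
$$
\E[(Y'-y)_+]\le\E[(Y-y)_+]+x_n|\lambda-\lambda'|,\qquad
\E[(Y+b-y)_+]\ge\E[(Y-y)_+]+b\underline s.
$$
For $y>d$, we have $\E[(Y'-y)_+]=0$. With $b=x_n|\lambda-\lambda'|/\underline s$, it follows that $Y'$ is smaller than $Y+b$ in increasing convex order. Hence $h(\lambda',d)\le h(\lambda,d)+b$. In particular, $h$ and $\hat h$ are continuous.

For a given $d$, call $\lambda\in(0,1)$ \emph{good} if $\partial_\lambda h$, $\partial_dh$ and $\partial_d\hat h$ exist at $(\lambda,d)$. By Fubini's theorem, for almost every $d$, almost every $\lambda$ is good. Fix such a $d$ in some $(x_{j-1},x_j)$. Put $s(\lambda)=1-G_\lambda(d)$, and $z(\lambda)=\partial_dh(\lambda,d)/s(\lambda)$ for good $\lambda$. Since there is no conflict, we have the following property.
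\begin{itemize}
\item[($\ast$)] If $\lambda$ and $\lambda'$ are good and $h(\cdot,d)$ lies strictly below its chord between them, then $z(\lambda)=z(\lambda')$.
\end{itemize}

We claim that $\partial_d\Delta(\lambda_0,d)=0$ for every good $\lambda_0$. If $\Delta(\lambda_0,d)=0$, this holds because $\Delta\ge0$. Otherwise, abbreviate $\Delta(\cdot,d)$ to $\Delta$, and let $(\lambda_-,\lambda_+)$ be the component of $\{\Delta>0\}$ containing $\lambda_0$. Then $\Delta(\lambda_\pm)=0$, and $\hat h(\cdot,d)$ is affine on $[\lambda_-,\lambda_+]$. Thus $\Delta$ is Lipschitz on this interval and differentiable at its interior good points.

\emph{Step 2: A chain of chords.} We construct good points $\lambda_1,\lambda_2,\dots$ in $(\lambda_-,\lambda_+)$ that approach both endpoints and on which $z$ is constant. Choose a sign $e_0\in\{-1,1\}$ with $e_0\Delta'(\lambda_0)\ge0$, and let $e_m=(-1)^me_0$.

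Suppose that $\lambda_m$ is good and $e_m\Delta'(\lambda_m)\ge0$. For $\sigma\in(\Delta(\lambda_m)/2,\Delta(\lambda_m))$, follow the line
$$
\lambda\mapsto\Delta(\lambda_m)-\sigma|\lambda-\lambda_m|
$$
from $\lambda_m$ in the direction $e_m$. It starts strictly below $\Delta$ and stays positive on $[0,1]$, so it meets $\Delta$ for the first time at some $\lambda_{m+1}\in(\lambda_-,\lambda_+)$. The map $\lambda\mapsto(\Delta(\lambda_m)-\Delta(\lambda))/|\lambda-\lambda_m|$ is locally Lipschitz away from $\lambda_m$, so it sends the points that are not good to a null set. Choosing $\sigma$ outside this null set makes $\lambda_{m+1}$ good.

Strictly between $\lambda_m$ and $\lambda_{m+1}$, the function $\Delta$ lies strictly above the line. This has three consequences. First, $h(\cdot,d)$ lies strictly below its chord there, so $z(\lambda_{m+1})=z(\lambda_m)$ by ($\ast$). Second, $e_{m+1}\Delta'(\lambda_{m+1})\ge\sigma>0$, so the construction continues. Third, $\Delta>\Delta(\lambda_{m+1})$ at $\lambda_m$ and between the two points, so $\lambda_{m+2}$ lies beyond $\lambda_m$.

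The intervals between consecutive points therefore increase, and their lengths are at least $r:=|\lambda_1-\lambda_0|$. It follows that $\Delta(\lambda_{m+1})\le(1-r/2)\Delta(\lambda_m)$, so $\Delta(\lambda_m)\to0$. One of the sequences $(\lambda_{2m})$ and $(\lambda_{2m+1})$ thus decreases to $\lambda_-$, and the other increases to $\lambda_+$.

\emph{Step 3: Conclusion.} Let $\zeta=z(\lambda_0)$. By convexity,
$$
h(\lambda_m,y)\ge h(\lambda_m,d)+\zeta s(\lambda_m)(y-d),\qquad y\in[x_{j-1},x_j].
$$
By continuity, this also holds with $\lambda_\pm$ in place of $\lambda_m$. Write $\lambda_0=(1-\tau)\lambda_-+\tau\lambda_+$. Since $s$ is affine,
$$
\hat h(\lambda_0,y)\ge(1-\tau)h(\lambda_-,y)+\tau h(\lambda_+,y)\ge\hat h(\lambda_0,d)+\zeta s(\lambda_0)(y-d).
$$
Hence $\partial_d\hat h(\lambda_0,d)=\zeta s(\lambda_0)=\partial_dh(\lambda_0,d)$, which proves the claim.

We have shown that $\partial_d\Delta=0$ almost everywhere on $[0,1]\times[x_1,x_n]$. As $\Delta$ is Lipschitz in $d$, we obtain $\Delta(\lambda,x_n)=0$ for almost every $\lambda$, and then for every $\lambda$ by continuity.
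\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:layers}]
We insert narrow bands above $d$ that should alternately be ceded and retained. We then add remote atoms that make both models relevant to the worst case.

Let $h_i=\rho^{G_i}(X\wedge d)$. Let $\cG_i$ be the set of maximizers in \eqref{eq:rep} for $X\wedge d$ under $G_i$, and put $\bar g_i(u)=\max_{g\in\cG_i}g(u)$. For $g\in\cG_i$, we have $\alpha(g)\le d$, and $\rho^{G_i}(X\wedge y)\ge h_i+(y-d)g(s_i)$ for $y$ near $d$. By (C2), $g(s_i)=z_is_i$. Concavity of $g$ now gives $z_0\ge1$ and
\begin{equation}\label{eq:slopes}
g(u)\le z_0u\quad(g\in\cG_0,\ u\ge s_0),\qquad g(u)\ge z_1u\quad(g\in\cG_1,\ u\le s_1).
\end{equation}
Fix $k\in(z_0,z_1)$ and $N$, and put $n=2N+1$ and $w=(k-z_0)s_0>0$.

\emph{Step 1: The bands.} By Proposition \ref{prop:basic}(iii), $\bar g_0$ and $\bar g_1$ are continuous and vanish at $0$. Let $u^*=\max\{u\in[0,s_0]:\bar g_0(u)\ge ku\}$. Then $u^*<s_0$, $\bar g_0(u^*)=ku^*$, and $\bar g_0(u)<ku$ on $(u^*,s_0]$. Start from $a_0=s_0$ and $b_0=s_1$. For $j=1,\dots,n$, choose first $a_j\in(u^*,a_{j-1}]$ and then $b_j\in(0,b_{j-1}]$ such that
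\begin{equation}\label{eq:levels}
k(a_j-u^*)<\tfrac12w(z_1-k)b_{j-1},\qquad w\,\bar g_1(b_j)<ka_j-\bar g_0(a_j).
\end{equation}
Put $W=2n/(w(z_1-k)b_n)$. For $\eta\ge0$, let $m_\eta=d+(2n+W)\eta$ and
$$
C_j=[d+(2j-2)\eta,\,d+(2j-1)\eta),\qquad D_j=[d+(2j-1)\eta,\,d+2j\eta).
$$
Let $H_0^\eta$ and $H_1^\eta$ be the finitely supported distributions with survival functions
$$
\big(S_0(x),S_1(x)\big)=\begin{cases}
\big(1-G_0(x),\,1-G_1(x)\big),&x<d,\\
(a_j,\,b_{j-1}),&x\in C_j,\\
(a_j,\,b_j),&x\in D_j,\\
(u^*,\,0),&d+2n\eta\le x<m_\eta,\\
(0,\,0),&x\ge m_\eta.
\end{cases}
$$
Let $I^\eta$ be the contract whose derivative is the indicator of $C_1\cup\dots\cup C_n\cup[m_\eta,\infty)$.

Define $q_0(g)=\sum_{j=1}^ng(a_j)+Wg(u^*)$ and $q_1(g)=\sum_{j=1}^ng(b_j)$. Let $g_i$ maximize $q_i$ over $\cG_i$, and put
$$
v_0(\eta)=h_0+\eta\Big(q_0(g_0)+k\sum_{j=1}^na_j\Big),\qquad
v_1(\eta)=h_1+\eta\Big(q_1(g_1)+k\sum_{j=1}^nb_{j-1}\Big).
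$$
By \eqref{eq:J} and Proposition \ref{prop:basic}(ii),
\begin{equation}\label{eq:first}
J(I^\eta,H_i^\eta)=v_i(\eta)+o(\eta),\qquad i=0,1.
\end{equation}
Moreover, $n+Wg_0(u^*)\ge q_0(g_0)\ge W\bar g_0(u^*)=Wku^*$, so
\begin{equation}\label{eq:select}
0\le ku^*-g_0(u^*)\le n/W=\tfrac12w(z_1-k)b_n.
\end{equation}

\emph{Step 2: A lower bound on $\cI_N$.} Consider
$$
\varphi(x)=w\big[g_1(S_1(x))-kS_1(x)\big]-\big[kS_0(x)-g_0(S_0(x))\big].
$$
For $x<d$, the first term is at most $w$ and the second bracket is at least $w$ by \eqref{eq:slopes}, so $\varphi\le0$. On $C_j$ we have $\varphi>0$, because \eqref{eq:slopes}, \eqref{eq:levels} and \eqref{eq:select} give
$$
ka_j-g_0(a_j)\le k(a_j-u^*)+ku^*-g_0(u^*)<w(z_1-k)b_{j-1}\le w\big[g_1(b_{j-1})-kb_{j-1}\big].
$$
On $D_j$ we have $\varphi<0$ by \eqref{eq:levels}. On $[d+2n\eta,m_\eta)$ we have $\varphi\le0$ by \eqref{eq:select}, and $\varphi=0$ beyond $m_\eta$. The values of $\varphi$ on the bands $C_j$ and $D_j$ do not depend on $\eta$. Choose $\delta>0$ such that $|\varphi|\ge2(1+w)\delta$ on all of them.

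Let $\Lambda_i(I)$ be the expression in braces in \eqref{eq:J} with $g=g_i$ and $S=S_i$. Then $\Lambda_i(I)\le J(I,H_i^\eta)$ and $\Lambda_i(I^\eta)=v_i(\eta)$. By the signs of $\varphi$,
$$
\big[\Lambda_0(I)-v_0(\eta)\big]+w\big[\Lambda_1(I)-v_1(\eta)\big]
=\int_0^\infty\varphi\,\big((I^\eta)'-I'\big)\dd x
=\int_0^\infty|\varphi|\,\big|(I^\eta)'-I'\big|\dd x.
$$
If $I\in\cI_N$, then $I'$ has at most $2N<n$ jumps, so it is constant on the interior of some $C_j\cup D_j$. The last integral is then at least $2(1+w)\delta\eta$. Therefore,
\begin{equation}\label{eq:lower}
\max_{i=0,1}\big\{J(I,H_i^\eta)-v_i(\eta)\big\}\ge2\delta\eta,\qquad I\in\cI_N,\ \eta>0.
\end{equation}

\emph{Step 3: An upper bound for mixtures.} Define
$$
\Psi(\lambda,\eta)=J(I^\eta,H_\lambda^\eta)-(1-\lambda)v_0(\eta)-\lambda v_1(\eta)-\delta\eta.
$$
Let $U$ be uniform on $(0,1)$. Under $H_\lambda^\eta$, the loss retained by $I^\eta$ is distributed as
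$$
\int_0^d\id_{\{U<1-G_\lambda(x)\}}\dd x+\eta\Big(\sum_{j=1}^n\id_{\{U<(1-\lambda)a_j+\lambda b_j\}}+W\id_{\{U<(1-\lambda)u^*\}}\Big),
$$
and the premium is $k\eta\sum_{j=1}^n((1-\lambda)a_j+\lambda b_{j-1})$. Thus $\Psi$ is convex in $\eta$, and it is jointly continuous by Proposition \ref{prop:basic}(i). By (C1), $\Psi(\lambda,0)\le0$, with strict inequality for $\lambda\in(0,1)$.

By \eqref{eq:first}, there is $\eta_0>0$ with $\Psi(0,\eta_0)<0$ and $\Psi(1,\eta_0)<0$. Hence $\Psi(\cdot,\eta_0)<0$ on a relatively open neighborhood $V$ of $\{0,1\}$ in $[0,1]$. Convexity gives $\Psi\le0$ on $V\times[0,\eta_0]$. On the compact set $[0,1]\setminus V$, continuity gives $\Psi(\cdot,\eta)<0$ for small $\eta$. We can therefore fix $\eta>0$ such that, with $v_i=v_i(\eta)$,
\begin{equation}\label{eq:upper}
J(I^\eta,H_\lambda^\eta)\le(1-\lambda)v_0+\lambda v_1+\delta\eta,\qquad\lambda\in[0,1].
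\end{equation}

\emph{Step 4: The polytope.} Since $z_1>k$, we can choose $v$ so large that $c_i:=(v-v_i)/k>0$ for $i=0,1$ and
\begin{equation}\label{eq:v}
z_1c_1-d\ge v+2\delta\eta.
\end{equation}
Let $T>\max\{1,m_\eta\}$ be large enough that $c_iT^{-2}\le s_1$ for $i=0,1$. For $i=0,1$ and $r=2,\dots,2N+2$, let $F_{i,r}$ be the distribution on $\R_+$ with survival function
$$
\max\big\{S_i(x),\ c_iT^{-r}\id_{\{x<T^r\}}\big\}.
$$
Let $\cP$ be the convex hull of these distributions.

Take $F\in\cP$ with survival function $S$, and let $\lambda$ be the total weight that it gives to the $F_{1,r}$. Then
$$
0\le S-S_\lambda\le\max\{c_0,c_1\}T^{-2},\qquad\int_0^\infty(S-S_\lambda)\dd x\le(1-\lambda)c_0+\lambda c_1.
$$
The loss retained by $I^\eta$ lies in $[0,m_\eta]$, and $\rho$ is uniformly continuous on the weakly compact set of distributions on this interval. Hence \eqref{eq:upper} and $v_i+kc_i=v$ give
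\begin{equation}\label{eq:final}
\sup_{F\in\cP}J(I^\eta,F)\le v+\delta\eta+o(1),\qquad T\to\infty.
\end{equation}

Now let $I\in\cI_N$. Its derivative is constant on at least one of the $2N+1$ intervals $(T^{r-1},T^r)$. We fix such an $r$ and consider two cases.

\emph{Case 1.} Suppose that $I'=1$ there. Choose $i$ attaining the maximum in \eqref{eq:lower}. The distribution $F_{i,r}$ is stochastically larger than $H_i^\eta$, and $S_i=0$ on the interval. Thus
$$
J(I,F_{i,r})\ge J(I,H_i^\eta)+kc_i(1-1/T)\ge v+2\delta\eta-kc_i/T.
$$

\emph{Case 2.} Suppose that $I'=0$ there. By \eqref{eq:J}, \eqref{eq:slopes} and \eqref{eq:v},
$$
J(I,F_{1,r})\ge g_1(c_1T^{-r})(T^r-T^{r-1})-\alpha(g_1)\ge z_1c_1(1-1/T)-d\ge v+2\delta\eta-z_1c_1/T.
$$

Both bounds are uniform over $I\in\cI_N$. Comparing them with \eqref{eq:final} proves \eqref{eq:gap} for large $T$.
\end{proof}

\subsection*{EC.2.2 Proofs for Section \ref{sec:32}}

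Replacing $\ell$ by $\ell(\cdot+y)-y$ does not change $O_\ell$. We may therefore assume that every loss function is \emph{centered}, meaning that $1$ is a subgradient at $0$. Then $\psi(y):=\ell(y)-\ell(0)-y$ is convex and nonnegative, $\psi(0)=0$, and $\psi(y)\le|y|$ for $y\le0$. Moreover,
\begin{equation}\label{eq:psi}
O_\ell(Y)=\ell(0)+\E[Y]+\min_{t\in\R}\E[\psi(Y-t)],
\end{equation}
and every compact interval that contains the values of $Y$ contains a minimizer $t$.

\begin{lemma}\label{lem:compact}
Let $\rho$ be regular and $m,c>0$. Let $\cL(m,c)$ be the set of centered loss functions $\ell$ such that $O_\ell\le\rho$ and $O_\ell(Y)\ge c$ for some $Y$ with $\E[Y]=0$ and $|Y|\le m$. Then the members of $\cL(m,c)$ and their slopes are uniformly bounded on each compact interval.
\end{lemma}

\begin{proof}
Let $\ell\in\cL(m,c)$. We have $\ell(0)=O_\ell(0)\le0$ and $c\le O_\ell(Y)\le\ell(0)+m$, so $\ell(0)\in[-m,0]$. Taking $t=m$ in \eqref{eq:psi} gives $\psi(-2m)\ge c$. By convexity, $\psi(-t)\ge ct/(2m)$ for $t\ge2m$.

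Given $K>0$, choose an event $A$ with $p:=\p(A)\in(0,1/2]$ and $\rho(K\id_A)\le1$. If $t\in[0,K]$ is a minimizer in \eqref{eq:psi} for $K\id_A$, then
$$
\tfrac12\psi(-t)+p\,\psi(K-t)\le1+m.
$$
Thus $t\le t_0:=\max\{2m,4m(1+m)/c\}$, and $\psi(K-t_0)\le(1+m)/p$ whenever $K>t_0$. Neither $t_0$ nor $p$ depends on $\ell$, and $t_0$ does not depend on $K$. This bounds $\psi$, and hence $\ell$, on compact intervals. The bound on the slopes follows from convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roce}]
Every OCE is mixture concave by Example \ref{ex:1}(i). Conversely, let $\rho=\sup_{\ell\in\Gamma}O_\ell$ be regular and mixture concave. We show that a loss function which is nearly worst for one well-chosen distribution is nearly worst for all others. We use the fact that an OCE is affine between two distributions once they are translated to share a minimizer, which also underlies the axiom of \citet{BLV26}.

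Let $U_M$ be the uniform distribution on $[-M,M]$. Every bounded $Y$ with mean zero lies between $0$ and $U_M$ in convex order when $M\ge2\|Y\|_\infty$. If $\rho(U_M)=0$ for all $M$, then $\rho$ is the mean, which is an OCE. Otherwise, fix $M$ with $\rho(U_M)=:3c>0$.

Fix $L\in\N$ and put $m=M+2L$. Let $C$ bound the slopes of the members of $\cL(m,c)$ on $[-2m,2m]$. By Proposition \ref{prop:basic}(i), we can choose $p\in(0,1)$ such that
$$
F:=(1-p)U_M+pU_m\quad\text{satisfies}\quad\rho(F)\ge2c,\qquad\text{and}\qquad2m(1+C)p<c.
$$
Put $\tau=p/(2mL)<1$, and choose $\ell=\ell_L\in\Gamma$ with $\rho(F)-O_\ell(F)\le\min\{c,\tau/L\}$. Then $O_\ell(F)\ge c$, so $\ell\in\cL(m,c)$.

\emph{Step 1: Locating the minimizer.} Let $Y\sim F$, and let $t\in[-m,m]$ be a minimizer in \eqref{eq:psi}. We claim that $|t|\le M$. Since $F$ has a density, $Z:=\ell'(Y-t)$ is defined almost surely, with $\E[Z]=1$ and $0\le Z\le C$. If $|t|>M$, then $Z-1$ does not change sign on $\{|Y|\le M\}$. As $\E[Z-1]=0$, it follows that
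$$
\E|Z-1|\le2\,\E\big[|Z-1|\id_{\{|Y|>M\}}\big]\le2(1+C)p.
$$
Using $\ell(y)\le\ell(0)+\ell'(y)y$, $\ell(0)\le0$ and $\E[Y]=0$, we obtain
$$
O_\ell(F)\le t+\E[Z(Y-t)]=\E[(Z-1)Y]\le2m(1+C)p<c,
$$
which is a contradiction.

\emph{Step 2: Passing to other distributions.} Let $G$ be a distribution on $[-L,L]$ with density at most $L$. It has a minimizer in $[-L,L]$, so some translate $G'$ of $G$ has $t$ as a minimizer and is supported in $[-m,m]$. The density of $F$ is at least $p/(2m)=\tau L$ on $[-m,m]$. Hence $F=\tau G'+(1-\tau)H$ for a distribution $H$ with a density.

For compactly supported distributions with densities, the convex objective in the definition of $O_\ell$ is differentiable, and its derivative is affine in the distribution. This derivative vanishes at $t$ for $F$ and $G'$, and hence for $H$. Therefore $O_\ell(F)=\tau O_\ell(G')+(1-\tau)O_\ell(H)$. Mixture concavity and $\rho(H)\ge O_\ell(H)$ now give
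$$
\tau/L\ge\rho(F)-O_\ell(F)\ge\tau\big[\rho(G')-O_\ell(G')\big]=\tau\big[\rho(G)-O_\ell(G)\big].
$$
Thus $0\le\rho(G)-O_{\ell_L}(G)\le1/L$.

\emph{Step 3: The limit.} Let $Y$ be bounded. Convolving its distribution with $U_{1/L}$ changes $\rho$ and $O_{\ell_L}$ by at most $1/L$, and for large $L$ it produces a distribution covered by Step 2. Hence $O_{\ell_L}(Y)\to\rho(Y)$. In particular, $O_{\ell_L}(U_M)\to3c$, so $\ell_L\in\cL(M,c)$ for large $L$. By Lemma \ref{lem:compact}, a subsequence converges locally uniformly to a centered loss function $\ell_\infty$. The minimizers in \eqref{eq:psi} can be taken in a fixed compact interval, so $O_{\ell_L}(Y)\to O_{\ell_\infty}(Y)$ along this subsequence. We conclude that $\rho=O_{\ell_\infty}$.
\end{proof}

\subsection*{EC.3 Proofs for Section \ref{sec:4}}

We use the dual bound for expectiles; see \citet{BKMG14}. For an event $A$ with $\p(A)=p$, put
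$$
\gamma_p=\frac1{1+(\nu-1)p},\qquad Z_A=\gamma_p\big(\nu\id_A+\id_{A^c}\big).
$$
Then $\E[Z_A]=1$. For integrable $Y$ and $e=e_\beta(Y)$, we have $Z_A(Y-e)\le\gamma_p\ell_\nu(Y-e)$ pointwise. Taking expectations gives
\begin{equation}\label{eq:dual}
e_\beta(Y)\ge\E[Z_AY],
\end{equation}
with equality if and only if $Y\ge e$ on $A$ and $Y\le e$ on $A^c$ almost surely. The function $p\mapsto\nu\gamma_p$ is strictly decreasing and equals $k$ at $p^*$.

\subsection*{EC.3.1 Proof for Section \ref{sec:41}}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $R(x)=x-I(x)$, so that $R(x)=x$ on $[0,a]$ and $R\ge a$ on $[a,\infty)$. If $I\not\equiv0$, fix $b>a$ with $I(b)>0$, and choose $\delta_0>0$ such that
$$
\delta_0\big(1+\nu(R(b)-a)/a\big)<\min\{p^*,1-p^*\}.
$$
If $I\equiv0$, take any $b>a$ and $\delta_0=0$. Put $\pi=\delta_0I(b)$ and $v=a+k\pi$. The first constraint in $\cP$ says that $e_\beta^F(R(X))\le a$, so $J(I,F)\le v$ on $\cP$. It remains to show that every $\tilde I\in\cI$ with $\sup_{F\in\cP}J(\tilde I,F)\le v$ equals $I$. Write $D=\tilde I-I$.

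Fix $x>a$. For small $\delta\ge0$, let $\delta'=\delta_0-\delta I(x)/I(b)$ if $I\not\equiv0$, and $\delta'=0$ otherwise. Let $F$ put mass $\delta$ at $x$, mass $\delta'$ at $b$, mass
$$
\nu\big[\delta(R(x)-a)+\delta'(R(b)-a)\big]/a
$$
at $0$, and the remaining mass at $a$. Both constraints in $\cP$ hold with equality. For $X\sim F$ and small $\delta$, we also have $\p(X>a)<p^*<\p(X\ge a)$.

For each $p$ near $p^*$, choose $A$ with $\{X>a\}\subseteq A\subseteq\{X\ge a\}$ and $\p(A)=p$. The equality case of \eqref{eq:dual} gives $\E[Z_AR(X)]=a$. Applying \eqref{eq:dual} to $R(X)-D(X)$, we obtain
\begin{align*}
0\ge J(\tilde I,F)-v&\ge\E[(k-Z_A)D(X)]\\
&=(k-\nu\gamma_p)\,\E[D(X)\id_A]+(k-\gamma_p)\big(\p(X\ge a)-p\big)D(a).
\end{align*}
At $p=p^*$, this gives $\tilde I(a)=D(a)\le0$, so $D=0$ on $[0,a]$. The inequality then reads $(k-\nu\gamma_p)\E[D(X)]\le0$. Since $k-\nu\gamma_p$ takes both signs, $\delta D(x)+\delta'D(b)=0$. If $I\not\equiv0$, taking $\delta=0$ shows that $D(b)=0$. In either case, taking $\delta>0$ shows that $D(x)=0$.
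\end{proof}

\subsection*{EC.3.2 Proof for Section \ref{sec:42}}

\begin{proof}[Proof of Theorem \ref{thm:wass}]
If $\p(A)\ge p^*$, then $Z_A\le k$. For $X\sim F$ and every $I\in\cI$, \eqref{eq:dual} then gives
\begin{equation}\label{eq:wlower}
J(I,F)\ge\E[Z_AX]+\E[(k-Z_A)I(X)]\ge\E[Z_AX].
\end{equation}

(a) We consider two cases.

\emph{Case 1.} Suppose that $c<1$, and let $v=t+k(\mu_++\varepsilon-\mu_-/\nu)$. Choose $A$ with $\{X_0>t\}\subseteq A\subseteq\{X_0\ge t\}$ and $\p(A)=p^*$. If $V\ge0$ vanishes on $A^c$ and $\E[V]=\varepsilon$, then the distribution of $X=X_0+V$ lies in $\cP$, and $\E[Z_AX]=v$. By \eqref{eq:wlower}, every contract has worst-case risk at least $v$.

Conversely, take $F\in\cP$ and put $b=\int_0^t|F-F_0|\dd x$. Then
$$
\E^F[(X-t)_+]\le\mu_++\varepsilon-b,\qquad\E^F[(t-X)_+]\ge\mu_--b.
$$
Let $Y=X-I^*(X)$, so that $Y-t=c(X-t)_+-(t-X)_+$. Since $\nu c(\mu_++\varepsilon)=\mu_-$,
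$$
\E^F[\ell_\nu(Y-t)]\le b(1-\nu c)\le b(1-c).
$$
The slopes of $\ell_\nu$ are at least $1$, so $e_\beta^F(Y)\le t+b(1-c)$. Therefore,
$$
J(I^*,F)\le t+b(1-c)+k(1-c)(\mu_++\varepsilon-b)\le t+k(1-c)(\mu_++\varepsilon)=v.
$$

\emph{Case 2.} Suppose that $c=1$, so that $I^*\equiv0$. Let $y$ be the root of $\E[\ell_\nu(X_0-y)]+\nu\varepsilon=0$. Since $\nu(\mu_++\varepsilon)\le\mu_-$, we have $y\le t$. The function $\ell_\nu$ is $\nu$-Lipschitz, so $\E^F[\ell_\nu(X-y)]\le0$, and hence $J(I^*,F)\le y$, for all $F\in\cP$. The event $A=\{X_0\ge y\}$ has probability at least $p^*$. The distribution of $X=X_0+\varepsilon\id_A/\p(A)$ lies in $\cP$, and $\E[Z_AX]=y$. By \eqref{eq:wlower}, no contract has worst-case risk below $y$.

(b) Let $I$ be optimal and $R(x)=x-I(x)$, and take $A$ as in Case 1. Both $A$ and $A^c$ meet $\{X_0=t\}$ with positive probability. Call $V\ge0$ admissible if $\E[V]=\varepsilon$ and $\{V>0\}$ is a subset of $A\cap\{X_0=t\}$ of strictly smaller probability. For such $V$ and $X=X_0+V$, both inequalities in \eqref{eq:wlower} are equalities.

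The second equality forces $I(X)=0$ on $A^c$, so $I=0$ on $[0,t]$. Then $R(X)=t$ with positive probability on both $A$ and $A^c$. The equality case of \eqref{eq:dual} now gives $e_\beta(R(X))=t$. With $r(y)=R(t+y)-t$, this reads
\begin{equation}\label{eq:balance}
\E\big[r((X_0-t)_+)\big]+\E[r(V)]=\mu_-/\nu.
\end{equation}

Fix $y_1$ with $0<\varepsilon/y_1<\p(A\cap\{X_0=t\})$. For $y>0$ and small $\delta\ge0$, there is an admissible $V$ that equals $y$ on an event of probability $\delta$, equals $y_1$ on a disjoint event of probability $(\varepsilon-\delta y)/y_1$, and is zero otherwise. By \eqref{eq:balance}, $\delta r(y)+(\varepsilon-\delta y)r(y_1)/y_1$ does not depend on $\delta$. Hence $r(y)=y\,r(y_1)/y_1$. Thus $r$ is linear, and \eqref{eq:balance} shows that its slope is $c$. This proves $I=I^*$.

Finally, $d\mapsto\sup_{F\in\cP}J(I_d,F)$ is lower semicontinuous on $[0,\infty]$, so it attains its infimum. Since $0<c<1$, no $I_d$ equals $I^*$, and this infimum exceeds $v$.
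\end{proof}

\begin{thebibliography}{99}

\bibitem[Acciaio and Svindland(2013)]{AS13}
Acciaio, B. and Svindland, G. (2013). Are law-invariant risk functions concave on distributions? \emph{Dependence Modeling}, 1, 54--64.

\bibitem[Arrow(1963)]{A63}
Arrow, K. J. (1963). Uncertainty and the welfare economics of medical care. \emph{American Economic Review}, 53, 941--973.

\bibitem[Asimit et al.(2017)]{ABCHK17}
Asimit, A. V., Bignozzi, V., Cheung, K. C., Hu, J. and Kim, E.-S. (2017). Robust and Pareto optimality of insurance contracts. \emph{European Journal of Operational Research}, 262, 720--732.

\bibitem[Assa(2015)]{A15}
Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. \emph{Insurance: Mathematics and Economics}, 61, 70--75.

\bibitem[Bellini et al.(2014)]{BKMG14}
Bellini, F., Klar, B., M\"uller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54, 41--48.

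\bibitem[Ben-Tal and Teboulle(1986)]{BT86}
Ben-Tal, A. and Teboulle, M. (1986). Expected utility, penalty functions, and duality in stochastic nonlinear programming. \emph{Management Science}, 32, 1445--1466.

\bibitem[Birghila et al.(2023)]{BBG23}
Birghila, C., Boonen, T. J. and Ghossoub, M. (2023). Optimal insurance under maxmin expected utility. \emph{Finance and Stochastics}, 27, 467--501.

\bibitem[Blier-Wong et al.(2026)]{BLV26}
Blier-Wong, C., Lauzier, J.-G. and Van Oosten, Z. (2026). An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119.

\bibitem[Boonen and Jiang(2024)]{BJ24}
Boonen, T. J. and Jiang, W. (2024). Robust insurance design with distortion risk measures. \emph{European Journal of Operational Research}, 316, 694--706.

\bibitem[Borch(1960)]{B60}
Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. \emph{Transactions of the 16th International Congress of Actuaries}, 1, 597--610.

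\bibitem[Cai et al.(2024)]{CLY24}
Cai, J., Liu, F. and Yin, M. (2024). Worst-case risk measures of stop-loss and limited loss random variables under distribution uncertainty with applications to robust reinsurance. \emph{European Journal of Operational Research}, 318, 310--326.

\bibitem[Cai and Weng(2016)]{CW16}
Cai, J. and Weng, C. (2016). Optimal reinsurance with expectile. \emph{Scandinavian Actuarial Journal}, 2016(7), 624--645.

\bibitem[F\"ollmer and Schied(2016)]{FS16}
F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th edition. De Gruyter, Berlin.

\bibitem[Gollier(2014)]{G14}
Gollier, C. (2014). Optimal insurance design of ambiguous risks. \emph{Economic Theory}, 57, 555--576.

\bibitem[Gollier and Schlesinger(1996)]{GS96}
Gollier, C. and Schlesinger, H. (1996). Arrow's theorem on the optimality of deductibles: A stochastic dominance approach. \emph{Economic Theory}, 7, 359--363.

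\bibitem[Han et al.(2026)]{HLW26}
Han, X., Lin, L. and Wang, J. (2026). Optimal insurance design with expectiles and heterogeneous beliefs. arXiv:2612.23867.

\bibitem[Jiang et al.(2026)]{JZZ26}
Jiang, W., Zhang, Q. and Zhang, Y. (2026). Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.

\bibitem[Jouini et al.(2006)]{JST06}
Jouini, E., Schachermayer, W. and Touzi, N. (2006). Law invariant risk measures have the Fatou property. \emph{Advances in Mathematical Economics}, 9, 49--71.

\bibitem[Liu and Mao(2022)]{LM22}
Liu, H. and Mao, T. (2022). Distributionally robust reinsurance with Value-at-Risk and Conditional Value-at-Risk. \emph{Insurance: Mathematics and Economics}, 107, 393--417.

\bibitem[Sion(1958)]{S58}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Xie et al.(2026)]{XHM26}
Xie, X., Hu, T. and Mao, T. (2026). Distributionally robust reinsurance under robust optimized certainty equivalent risk measure. arXiv:2606.11855.

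\bibitem[Xie et al.(2023)]{XLMZ23}
Xie, X., Liu, H., Mao, T. and Zhu, X. B. (2023). Distributionally robust reinsurance with expectile. \emph{ASTIN Bulletin}, 53, 129--148.

\end{thebibliography}

\end{document}
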